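\documentclass[letterpaper, 10pt, journal]{IEEEtran}
\usepackage{amsmath, amssymb, cite}
\newcommand{\mbb}{\mathbb}
\newcommand{\mcl}{\mathcal}
\newcommand{\pI}{\mathsf{p}_{\mathsf{i}}}
\newcommand{\pD}{\mathsf{p}_{\mathsf{d}}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Lists and Feedback for the\\Write Channel with Large Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the binary write channel $Y_i = X_{i-Z_i}$ of Iyengar, Siegel and Wolf, in which the state takes $K$ values and moves by at most one at each step. The zero-error capacity vanishes as $K$ grows, but we show that lists of size two support a positive zero-error rate independent of $K$. With lists of large constant size, or with feedback, the zero-error capacity is $\frac12\log_2\frac{32}{27} + \Theta(K^{-2})$. The same expression gives the capacity with vanishing error probability when the state may depend causally, in the worst possible way, on the data. In particular, every $K$-ary Markov state channel has capacity above $0.1225$ bits per channel use.
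\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{write} head that loses synchronization with a bit-patterned medium repeats some data bits and omits others. Iyengar, Siegel and Wolf \cite{isw} model this by the relation $Y_i = X_{i-Z_i}$, where the state $Z_i \in \{0, \ldots, K-1\}$ is the accumulated drift and changes by at most one per island. For $K = 2$ they show that the zero-error capacity is $\frac12$, and that the worst state process has Shannon capacity $\frac12$ as well. For general $K$ they place the zero-error capacity between $\frac1K$ and $\frac{K+1}{2K}$. In this paper, we ask what rate can be guaranteed for \emph{every} $K$ if the reader may return a short list, or if the writer may check what has been written. We will find that the answer is
\[
R^* \triangleq \frac12\log_2\frac{32}{27} = 0.12256\ldots
\]
bits per island, and that the capacities for finite $K$ exceed $R^*$ by a term of order exactly $K^{-2}$. With neither form of help, no positive zero-error rate is possible for all $K$. A list of two is already enough to obtain one.

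The two-state channel has been studied further in \cite{mbk, na}. Channels with a growing state space were used in \cite{isw2} to approximate a deletion-replication channel with given statistics. Kova\v{c}evi\'c et al.\ \cite{kst} determined the zero-error capacity of related shift channels under unique decoding. General results on list decoding give no positive rate for our problem. A binary code of positive rate can be list decoded from a fraction $\delta_d$ of arbitrary deletions and a fraction $\delta_i$ of arbitrary insertions only if $2\delta_d + \delta_i < 1$ \cite{ghs}, whereas the write channel allows $\delta_d = \delta_i = \frac12$.

The earlier work closest in method concerns timing channels. Exponential and geometric delays are the worst delays of a given mean \cite{av, ba}, and Sundaresan and Verd\'u \cite{sv} obtained achievable rates against a jammer whose average delay is constrained. Bouette et al.\ \cite{bpcr} proved that geometric noise is also the worst i.i.d.\ noise of a given mean that can be added to run lengths. Con, Doron and Ribeiro \cite{cdr} found the list-decoding capacity for arbitrary insertions by using random codes with memory. Our input distribution and the first-order analysis adapt these ideas. The write channel, however, also deletes bits, and it constrains the accumulated delay at every instant rather than on average. The $K^{-2}$ term measures the effect of this hard constraint, and most of our effort goes into bounding it from both sides.

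Section \ref{sec_model} defines the capacities and states the results. Achievable rates are derived in Section \ref{sec_lb}. Section \ref{sec_ub} gives two upper bounds, the first identifying the limit $R^*$ and the second the order of convergence. Lists of size one and two are compared in Section \ref{sec_small}, and Section \ref{sec_conc} closes with open questions.

\section{Write Channel Model} \label{sec_model}
\subsection{Notation}
Capital letters stand for random variables, and $X_i^j = (X_i, \ldots, X_j)$. The binary entropy function is $h_2$ in bits and $h$ in nats, and $D(\cdot\|\cdot)$ is relative entropy in nats. Rates are in bits per channel use. A \emph{run} is a maximal block of equal consecutive symbols. We write $*$ for convolution and $\|\cdot\|$ for the Euclidean norm of a sequence indexed by the integers. Standard information inequalities can be found in \cite{ct}.

\subsection{Model}
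Fix $K \ge 2$. A state sequence is \emph{admissible} if
\begin{equation} \label{eq_adm}
z_i \in \{0, \ldots, K-1\}, \qquad |z_i - z_{i-1}| \le 1.
\end{equation}
The input and the output are binary, and
\begin{equation} \label{eq_chn}
Y_i = X_{\Gamma_i}, \qquad \Gamma_i \triangleq i - Z_i.
\end{equation}
Thus $\Gamma_i - \Gamma_{i-1} \in \{0, 1, 2\}$. We write $x \leadsto y$ if some admissible state sequence turns $x = x_1^n$ into $y = y_1^n$.

In the $K$-ary Markov state channel $W(\pI, \pD, K)$ of \cite{isw}, the state moves up with probability $\pI$ and down with probability $\pD$ whenever its range permits. If $\pI, \pD > 0$ and $\pI + \pD < 1$, the state sequences of positive probability are exactly the admissible ones.

We take the pre-existing symbols $X_j$, $j \le 0$, to be zero. This is only a convenience, since our decoders ignore the outputs that could depend on them and our converses work for any fixed values.

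\subsection{Capacities and results}
The message $M$ is uniform. The input $X_i$ is a function of $M$ or, when there is \emph{feedback}, of $(M, Y_1^{i-1})$.

A code without feedback is a \emph{zero-error list-$L$ code} if every output can be produced by at most $L$ messages. The supremum of the asymptotic rates of such codes is $C_0^{(L)}(K)$, and $C_0^{(\infty)}(K) \triangleq \sup_L C_0^{(L)}(K)$. The zero-error capacity of \cite{isw} is $C_0^{(1)}(K)$. The zero-error capacity with feedback and unique decoding is $C_0^F(K)$.

We will also let the state depend on the data. A \emph{state rule} is a family of conditional distributions $\mbb{P}\{Z_i | X_1^i, Z_1^{i-1}\}$ that generates only admissible sequences. The \emph{data-dependent capacity} $C_{dd}(K)$ is the supremum of the rates at which the average error probability, maximized over all state rules, can be made to vanish. With feedback it is denoted $C_{dd}^F(K)$.

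\begin{thm}[Large drift] \label{thm_main}
There is an absolute constant $c$ such that, for every $K \ge 2$, each $C$ among $C_0^{(\infty)}(K)$, $C_0^F(K)$, $C_{dd}(K)$ and $C_{dd}^F(K)$ satisfies
\[
R^* + \frac{1}{180K^2} \le C \le R^* + \frac{c}{K^2}.
\]
\end{thm}

\begin{thm}[List size threshold] \label{thm_two}
$C_0^{(1)}(K) = O\big(\frac{\log K}{K}\big)$, whereas $C_0^{(2)}(K) \ge \frac{1}{600}$ for every $K \ge 2$.
\end{thm}

\section{Achievable Rates} \label{sec_lb}
\subsection{Inputs with even runs}
Let $a = (a_1, \ldots, a_w)$ be a composition of $m$, i.e., a sequence of positive integers with sum $m$. Let $x(a)$ be the word of length $n = 2m + 2K$ that starts with $0$ and has run lengths
\[
K,\ 2a_1,\ \ldots,\ 2a_w,\ K.
\]

\begin{prop}[Output runs] \label{prop_runs}
If $x(a) \leadsto y$, then $y_K^n$ has $w + 2$ runs. Let $e_0 < \cdots < e_w$ be the positions in $y$ at which the first $w + 1$ of them end, and let $d_j = e_j - e_{j-1}$. Then $d_j \ge a_j$ for $1 \le j \le w$, and
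\begin{equation} \label{eq_strip}
0 \le e_j - K - 2(a_1 + \cdots + a_j) \le K - 1
\end{equation}
for $0 \le j \le w$. In particular, $|d_1 + \cdots + d_w - 2m| < K$.
\end{prop}
\begin{IEEEproof}
The index $\Gamma_K$ lies in the first run of $x(a)$, and $\Gamma_n$ lies in the last. Since $\Gamma$ is non-decreasing with steps of at most $2$, it visits at least one of any two consecutive indices between these runs. A run of length $2a_j$ is therefore visited at least $a_j$ times. This gives the number of runs and $d_j \ge a_j$.

With $t_j = K + 2(a_1 + \cdots + a_j)$, we have $\Gamma_{e_j} \le t_j < \Gamma_{e_j + 1}$. Together with $i - K + 1 \le \Gamma_i \le i$, this gives \eqref{eq_strip}. The last claim follows from the cases $j = 0$ and $j = w$.
\end{IEEEproof}

\subsection{List decoding}
We use the distribution
\[
P(1) = \frac34, \qquad P(a) = \frac19\left(\frac34\right)^a \quad (a \ge 2).
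\]
In the spirit of \cite{av, ba, bpcr}, it is chosen so that adding independent geometric noise of mean $2$ yields a geometric run length of mean $4$. Its generating function is $\hat P(t) = (\frac34 t - \frac12 t^2)/(1 - \frac34 t)$, so that
\[
\frac{1}{1 - \hat P(t)} = \frac{1/2}{1 - t} + \frac{1/2}{1 - t/2}.
\]
Hence the weights $\prod_j P(a_j)$ of all compositions of $m$, with any number of parts, add up to $\frac12(1 + 2^{-m}) \ge \frac12$. We draw a random composition $a$ of $m$ with probability proportional to its weight.

\begin{prop}[Packing bound] \label{prop_pack}
Let $\zeta = 1 + \frac{1}{90K^2}$. For every $y \in \{0,1\}^n$,
\[
\mbb{P}\{x(a) \leadsto y\} \le 2\left(\frac{9\zeta}{8}\right)^K\left(\frac{27}{32\zeta}\right)^m \triangleq \eta.
\]
\end{prop}
\begin{IEEEproof}
We may assume that some $x(a)$ produces $y$. Then $y$ determines $w$ and the $e_j$, $d_j$ of Proposition \ref{prop_runs}. Put $\Lambda = \sum_j d_j$.

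If $x(a) \leadsto y$, the numbers $N_j = d_j - a_j$ satisfy $0 \le N_j < d_j$ and add up to $\Lambda - m$. By \eqref{eq_strip}, each partial sum $N_1 + \cdots + N_j$ lies in a set $I_j$, determined by $y$, of at most $\lceil K/2\rceil \le K - 1$ consecutive integers.

Let $G$ be geometric with $\mbb{P}\{G = N\} = \frac19(\frac89)^N$ for $N \ge 0$, and let $\mu_d$ be the distribution of $\min\{G, d - 1\}$. Checking $a_j = 1$ and $a_j \ge 2$ separately, we find
\[
P(a_j) = \left(\tfrac23\right)^{a_j}\left(\tfrac98\right)^{d_j}\mu_{d_j}(N_j).
\]
Define $\nu_d(N) = \mu_d(N)\zeta^N$. Let $f_0$ be the unit mass at $0$, and let $f_j$ be the restriction of $f_{j-1} * \nu_{d_j}$ to $I_j$. Summing over the compositions that can produce $y$ gives
\begin{equation} \label{eq_sum}
\mbb{P}\{x(a) \leadsto y\} \le 2\left(\tfrac23\right)^m\left(\tfrac98\right)^\Lambda\zeta^{m - \Lambda}f_w(\Lambda - m).
\end{equation}
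Since $|\Lambda - 2m| < K$, it suffices to show that $\|f_w\| \le 1$. We do so by proving that $\|f * \nu_d\| \le \|f\|$ for every $d$ and every $f$ supported on $K - 1$ consecutive integers.

This is clear for $d = 1$, as $\nu_1$ is the unit mass at $0$. Let $d \ge 2$ and $\tilde f(t) = f(t - 1)$. The sequence $f - \tilde f$ has at most $K$ non-zero entries, whose absolute values add up to at least $2\max_t|f(t)|$. The Cauchy--Schwarz inequality gives
\[
\|f - \tilde f\|^2 \ge \frac{4}{K}\max_t f(t)^2 \ge \frac{4}{K^2}\|f\|^2.
\]
By the parallelogram law, $\|f + \tilde f\| \le (2 - K^{-2})\|f\|$.

Both $\nu_d(0)$ and $\nu_d(1)$ are at least $\frac{8}{81}$, and the total mass of $\nu_d$ is at most $\mbb{E}\zeta^G = 1/(9 - 8\zeta)$. Separating a mass $\frac{8}{81}$ at each of $0$ and $1$, and applying the triangle inequality to the rest, we obtain
\begin{align*}
\|f * \nu_d\| &\le \frac{8}{81}\|f + \tilde f\| + \left(\frac{1}{9 - 8\zeta} - \frac{16}{81}\right)\|f\| \\
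&\le \left(1 + \frac{8}{90K^2 - 8} - \frac{8}{81K^2}\right)\|f\| \le \|f\|.
\end{align*}
\end{IEEEproof}

\begin{cor}[List codes] \label{cor_list}
For all $K \ge 2$ and $L \ge 1$,
\[
C_0^{(L)}(K) \ge R^* + \frac{1}{180K^2} - \frac{1}{L + 1}.
\]
\end{cor}
\begin{IEEEproof}
Assume that the right side is positive. Draw $k = \lfloor 2^{-n/(L+1)}/\eta\rfloor$ codewords $x(a)$ independently. The probability that some output can be produced by $L + 1$ of them is at most $2^n\binom{k}{L+1}\eta^{L+1} < 1$. As $m \to \infty$, the rate tends to $R^* + \frac12\log_2\zeta - \frac{1}{L+1}$, and $\log_2\zeta \ge \zeta - 1$.
\end{IEEEproof}

\subsection{Resolving the list}
The reader can be told which entry of the list is correct at no cost in rate. With feedback the idea goes back to \cite{sha, eli}. Without feedback we use a hash of the message, as in \cite{lan}.

\begin{prop}[Ordering of capacities] \label{prop_order}
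Both $C_0^F(K)$ and $C_{dd}(K)$ lie between $C_0^{(\infty)}(K)$ and $C_{dd}^F(K)$.
\end{prop}
\begin{IEEEproof}
The upper bounds hold by definition. For the lower bounds, first write a word of a zero-error list-$L$ code of length $n$. Further bits can be appended without error by repeating each of them $K$ times, because the last output of each such group is always correct \cite{isw}.

With feedback, the writer knows the reader's list after $n$ steps and appends the position of the message in it. This takes $K\lceil\log_2 L\rceil$ islands.

Without feedback, let $t = \lceil 2\log_2 n\rceil$ and use messages $(M_1, M_2)$. Here $M_1$ is a message of the list code, identified with a polynomial of degree less than $n$ over $GF(2^t)$, and $M_2 \in GF(2^t)$. Append $M_2$ and the value $M_1(M_2)$, using $2tK$ islands. A state rule is causal, so $M_2$ is independent of $(M_1, Y_1^n)$. The probability that a wrong entry of the list agrees with $M_1$ at $M_2$ is thus at most $Ln/2^t \le L/n$.
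\end{IEEEproof}

The lower bound in Theorem \ref{thm_main} follows by letting $L \to \infty$. A state process independent of the input is a particular state rule, so we also have the following.

\begin{cor}[Markov state channels] \label{cor_markov}
For all $\pI$, $\pD$ and $K$, the capacity of $W(\pI, \pD, K)$ exceeds $R^*$. The same holds for any admissible state process independent of the input.
\end{cor}

This improves on the rate $\frac1K$ of the repetition code for $K \ge 9$.

\section{Upper Bounds} \label{sec_ub}
Our converses use state sequences that change at every step. Step $i \ge 2$ is a \emph{stall}, written $S_i = 1$, if $Z_i = Z_{i-1} + 1$. It is an \emph{advance}, written $S_i = 0$, if $Z_i = Z_{i-1} - 1$. A stall leaves $\Gamma$ unchanged, and an advance increases it by $2$. Put
\[
B_i = X_{\Gamma_{i-1} + 2} \oplus X_{\Gamma_{i-1}}, \qquad T_i = Y_i \oplus Y_{i-1}.
\]
Then
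\begin{equation} \label{eq_z}
T_i = B_i(1 - S_i),
\end{equation}
and $B_i$ is determined by $(X_1^i, Z_{i-1})$ whenever $Z_{i-1} \ge 1$. Equivalently, $T_2, T_3, \ldots$ is obtained from the sequence
\begin{equation} \label{eq_b}
b_j = X_{\Gamma_1 + 2j} \oplus X_{\Gamma_1 + 2j - 2}, \qquad j \ge 1,
\end{equation}
by inserting a zero at each stall. We will always fix $Z_1 \ge 1$, so that $Y_1 = 0$ and the $T_i$ determine the output.

\subsection{A block state rule}
Divide the steps $2, 3, \ldots$ into \emph{frames} of length $2\ell$, and the sequence \eqref{eq_b} into \emph{blocks} of length $\ell$. If every frame has $\ell$ stalls and $\ell$ advances, then each frame outputs one block with $\ell$ zeros inserted, and the state stays within $\ell$ of $Z_1$.

\begin{prop}[Block rule] \label{prop_block}
Let $K \ge 4$ and $\ell = \lfloor (K-1)/3\rfloor$. There is one state rule, the same for all codes, under which the capacity with or without feedback is at most
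\[
R^* + \frac{\log_2(3\ell + 1)}{2\ell}.
\]
\end{prop}
\begin{IEEEproof}
Take $Z_1 = 2\ell$. The state then stays in $[\ell, 3\ell]$, and each block is determined by the input before its frame begins. A block of weight $w$ can be extended to $\binom{\ell + w}{w}$ distinct words by inserting $\ell$ zeros. Let the rule choose one of them uniformly.

This defines a memoryless channel $W(t|b)$ from blocks to frames. Its capacity, which feedback does not increase, is at most $\log_2\sum_t\max_b W(t|b)$. The sum is at most
\[
\sum_{w=0}^{\ell}\frac{\binom{2\ell}{w}}{\binom{\ell + w}{w}}
= \sum_{w=0}^{\ell}\frac{\binom{3\ell}{\ell + w}}{\binom{3\ell}{\ell}}
\le \frac{8^\ell}{\binom{3\ell}{\ell}}
\le (3\ell + 1)\left(\frac{32}{27}\right)^\ell,
\]
because $\binom{3\ell}{\ell} \ge (27/4)^\ell/(3\ell + 1)$. Taking logarithms and dividing by $2\ell$ completes the proof.
\end{IEEEproof}

\subsection{An adaptive state rule}
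Proposition \ref{prop_block} shows that the four capacities tend to $R^*$, but with an error of order $(\log K)/K$. To reach order $K^{-2}$, we let the state wander and use a rule that is adapted to the code.

By \eqref{eq_z}, a stall with probability $\gamma$ turns a step into a Z-channel. If $B_i = 1$ with probability $p$, its mutual information in nats is $J(p, \gamma) = h(p(1 - \gamma)) - ph(\gamma)$. With $\sigma = p\gamma$, the convexity of $t\ln t$ gives
\begin{align}
J(p, \gamma) &= \sigma\ln\sigma - p\ln p - (1 + \sigma - p)\ln(1 + \sigma - p) \notag \\
&\le \sigma\ln\sigma - (1 + \sigma)\ln\frac{1 + \sigma}{2} \triangleq \rho(\sigma). \label{eq_rho}
\end{align}
The first expression also governs list decoding on the Z-channel \cite{pz}. Note that $\rho(\frac12) = R^*\ln 2 > 0.0849$. Using $\ln 2\sigma \le 2\sigma - 1$ in the first term of $\rho$, and bounding the concave second term by its tangent at $\frac12$, we get
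\begin{equation} \label{eq_quad}
\rho(\sigma) \le \rho(\tfrac12) - (\sigma - \tfrac12)\ln\tfrac32 + 2(\sigma - \tfrac12)^2
\end{equation}
on $[0, 1]$. Revealing the stall gives an erasure channel, so we also have
\begin{equation} \label{eq_erase}
J(p, \gamma) \le (1 - \gamma)h(p).
\end{equation}

These bounds suggest stalling half of the time on average over the messages. The difficulty is that \eqref{eq_adm} must hold for each message and each realization. We therefore split the drift into a part $V$ that the reader can compute and a part $U$ that is nearly a martingale given the message, and we confine the two separately.

\begin{prop}[Adaptive rule] \label{prop_adapt}
Suppose that $A \triangleq \lfloor K/8\rfloor \ge 4000$. For every encoder of length $n$, with or without feedback, there is a state rule under which, in nats,
\[
I(M; Y_1^n) \le n\left(R^*\ln 2 + \frac{8\cdot 10^8}{A^2}\right) + K.
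\]
\end{prop}
\begin{IEEEproof}
\emph{1) The rule.} Start with $Z_1 = 4A$ and $U_1 = V_1 = 0$. We will maintain
\begin{equation} \label{eq_inv}
Z_i = 4A + 2(U_i + V_i), \qquad |U_i| < A, \quad |V_i| < A,
\end{equation}
with $V_i$ a function of $Y_1^i$. This implies $1 \le Z_i \le K - 1$.

Consider step $i$, and abbreviate $U = U_{i-1}$, $V = V_{i-1}$, $B = B_i$, $S = S_i$ and $T = T_i$. Let $\mcl{F}$ and $\mcl{G}$ be the $\sigma$-fields generated by $(M, Z_1^{i-1})$ and $Y_1^{i-1}$, respectively. Then $\mcl{G} \subseteq \mcl{F}$, and $B$ and $U$ are $\mcl{F}$-measurable. The encoder and the earlier steps of the rule determine $p = \mbb{P}\{B = 1 | \mcl{G}\}$ as a function of $Y_1^{i-1}$. On histories of probability zero we take $p = 0$. Let
\[
g = \frac{1}{A - V} - \frac{1}{A + V}.
\]

We first choose a target stall probability $s = \frac12 + v$ and numbers $\gamma$, $\xi$, $r$, all $\mcl{G}$-measurable.
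\begin{itemize}
\item If $|V| \ge A - 1000$, the step is an \emph{edge step}. Set $v = -\frac12\,\mathrm{sign}\,V$, $\gamma = \xi = s$ and $r = 0$.
\item Otherwise the step is \emph{regular}. Set $v = -102g$, so that $|v| \le 0.102$. If $p \ge s/0.9$, set $\gamma = s/p$ and $\xi = 0$. If $p < s/0.9$, set $\gamma = 0.9$ and $\xi = (s - 0.9p)/(1 - p)$. In both cases $0 \le \xi \le s \le \gamma \le 0.9$. Set $r = (\gamma - \xi)/(1 - \gamma) \in [0, 9]$.
\end{itemize}
In every case,
\begin{equation} \label{eq_bal}
p\gamma + (1 - p)\xi = s, \qquad r(1 - \gamma) = \gamma - \xi.
\end{equation}
The \emph{nominal} law $Q$ of $S$ has $Q(1) = \gamma$ if $B = 1$ and $Q(1) = \xi$ if $B = 0$. The two parts of the drift are updated by
\[
U_i - U = S - rT - \xi, \qquad V_i - V = rT + \xi - \tfrac12.
\]
These increments have absolute value at most $10$. They add up to $S - \frac12$, which preserves the identity in \eqref{eq_inv}. An edge step moves $V$ by $\frac12$ towards zero, so $|V_i| < A - 990$ always.

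Write $u(0)$ and $u(1)$ for the values of $U_i$ when $S = 0$ and $S = 1$. By \eqref{eq_z} and \eqref{eq_bal}, their mean under $Q$ is $U$, whatever the value of $B$. The rule actually draws $S$ from a reweighted law, in the manner of a Doob transform:
\[
Q'(j) = \frac{Q(j)\psi(u(j))}{\Psi}, \qquad \Psi = \sum_{j=0}^1 Q(j)\psi(u(j)),
\]
where $\psi(u) = (\max\{0, 1 - u^2/A^2\})^2$. We show next that $\Psi > 0$. It follows that $Q'$ is well defined and that $|U_i| < A$. Since $Q'$ depends only on $(X_1^i, Z_1^{i-1})$, we have a valid state rule.

\emph{2) The cost of confining $U$.} The function $\psi$ is continuously differentiable, has $\psi'' \ge -4/A^2$ away from $\pm A$, and is convex on each of the half-lines $|u| \ge A/\sqrt3$. If $|U| \ge A/\sqrt3 + 10$, Jensen's inequality gives $\Psi \ge \psi(U)$. Otherwise $|U| \le 0.6A$, so $\psi(U) \ge 0.4$, and Taylor's formula gives $\Psi \ge \psi(U) - 200/A^2$. In both cases
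\[
\Psi \ge (1 - 500/A^2)\psi(U) \ge e^{-600/A^2}\psi(U) > 0.
\]
Therefore
\begin{align*}
D(Q'\|Q) &= \mbb{E}[\ln\psi(U_i) | \mcl{F}] - \ln\Psi \\
&\le \mbb{E}[\ln\psi(U_i) | \mcl{F}] - \ln\psi(U) + 600/A^2.
\end{align*}
Let $\delta = \delta_i = \mbb{E}[D(Q'\|Q) | \mcl{G}]$. The expectations telescope, and $\psi \le 1 = \psi(U_1)$, so
\begin{equation} \label{eq_delta}
\sum_{i=2}^n\mbb{E}\delta_i \le \frac{600n}{A^2}.
\end{equation}
By Pinsker's inequality, $\varepsilon = Q'(1) - Q(1)$ satisfies
\begin{equation} \label{eq_pinsker}
\mbb{E}[\varepsilon^2 | \mcl{G}] \le \delta/2.
\end{equation}

\emph{3) The cost of confining $V$.} Let $\Phi(V) = -\ln(1 - V^2/A^2)$. Then $\Phi'(V) = g$ and
\begin{align*}
\Phi''(V) &= \frac{1}{(A - V)^2} + \frac{1}{(A + V)^2} \\
&= g^2 + \frac{2}{A^2 - V^2} \le \frac32 g^2 + \frac{2}{A^2},
\end{align*}
where we used $\frac{1}{A^2 - V^2} - \frac{1}{A^2} \le \frac{V^2}{(A^2 - V^2)^2} = \frac{g^2}{4}$.

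In a regular step, each of $A \pm V$ changes by at most one percent, so $\Phi'' \le 2g^2 + 3/A^2$ between $V$ and $V_i$. By \eqref{eq_bal},
\[
\mbb{E}[V_i - V | \mcl{G}] = v - r\,\mbb{E}[B\varepsilon | \mcl{G}].
\]
Taylor's formula and \eqref{eq_pinsker} now yield
\begin{align}
\mbb{E}[\Phi(V_i) &- \Phi(V) | \mcl{G}] \notag \\
&\le -102g^2 + 9|g|\sqrt{\delta/2} + 100g^2 + 150/A^2 \notag \\
&\le -(v/102)^2 + 11\delta + 150/A^2, \label{eq_lyap}
\end{align}
since $9|g|\sqrt{\delta/2} \le g^2 + 11\delta$.

In an edge step, $|\Phi'| \ge \frac{1}{1001} - \frac{1}{4000} > \frac{1}{1400}$ between $V$ and $V_i$. Thus $\Phi$ decreases by at least $\frac{1}{2800} > (v/102)^2$, and the final bound in \eqref{eq_lyap} holds again. Summing over $i$, and using $\Phi \ge 0 = \Phi(V_1)$ and \eqref{eq_delta}, we find
\begin{equation} \label{eq_v}
\sum_{i=2}^n\mbb{E}v_i^2 \le 102^2\cdot\frac{6750n}{A^2}.
\end{equation}

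\emph{4) The information in one step.} We have
\[
I(M; Y_i | Y_1^{i-1}) \le H(T | \mcl{G}) - H(T | \mcl{F}) = \mbb{E}\iota,
\]
where $\iota = h(\mbb{E}[T | \mcl{G}]) - \mbb{E}[Bh(Q'(1)) | \mcl{G}]$. Define $\bar\gamma = \mbb{E}[BQ'(1) | \mcl{G}]/p$, with $\bar\gamma = \gamma$ if $p = 0$, and let $\bar Q$ be the Bernoulli$(\bar\gamma)$ law. Then
\begin{align*}
\iota - J(p, \bar\gamma) &= ph(\bar\gamma) - \mbb{E}[Bh(Q'(1)) | \mcl{G}] \\
&= \mbb{E}[B\,D(Q'\|\bar Q) | \mcl{G}] \\
&\le \mbb{E}[B\,D(Q'\|Q) | \mcl{G}] \le \delta.
\end{align*}
The first inequality holds because $Q$ is the fixed law Bernoulli$(\gamma)$ given $\mcl{G}$ and $B = 1$, and an average of divergences is minimized over the second argument by the average of the first arguments.

Let $\tau = \mbb{E}[S | \mcl{G}] - \frac12$. We claim that
\begin{equation} \label{eq_step}
\iota \le \rho(\tfrac12) - \tau\ln\tfrac32 + 5\tau^2 + 51\delta.
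\end{equation}
If $\xi = 0$, stalls occur only when $B = 1$. Hence $p\bar\gamma = \frac12 + \tau$, and \eqref{eq_step} follows from \eqref{eq_rho} and \eqref{eq_quad}.

If $\xi > 0$, then $\gamma \ge 0.9$. By \eqref{eq_pinsker} and the Cauchy--Schwarz inequality, $\sqrt p\,|\bar\gamma - \gamma| \le \sqrt{\delta/2}$. Also, $h(p) \le 2\ln 2\sqrt{p(1 - p)} \le \sqrt{2p}$. From \eqref{eq_erase},
\[
\iota \le 0.1\ln 2 + \sqrt\delta + \delta \le \rho(\tfrac12) - 0.01 + 51\delta,
\]
where we used $\sqrt\delta \le 0.005 + 50\delta$ and $0.1\ln 2 < 0.0694$. Since $5\tau^2 - \tau\ln\frac32 \ge -0.01$ for all $\tau$, this proves \eqref{eq_step}.

\emph{5) Summation.} The linear terms in \eqref{eq_step} contribute at most $K$ in total, because $\sum_i\mbb{E}\tau_i = \frac12\mbb{E}[Z_n - Z_1]$. Moreover $\tau = v + \mbb{E}[\varepsilon | \mcl{G}]$, so $\tau^2 \le 2v^2 + \delta$. As $Y_1$ is constant, the chain rule gives
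\[
I(M; Y_1^n) \le n\rho(\tfrac12) + K + \sum_{i=2}^n\left(10\,\mbb{E}v_i^2 + 56\,\mbb{E}\delta_i\right).
\]
Substituting \eqref{eq_delta} and \eqref{eq_v} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_main}]
By Corollary \ref{cor_list} and Proposition \ref{prop_order}, it remains to bound $C_{dd}^F(K)$ from above. For $K \ge 32000$ we have $A \ge K/9$, so Proposition \ref{prop_adapt} and Fano's inequality give $C_{dd}^F(K) \le R^* + c/K^2$ with $c = 10^{11}$. For smaller $K$ this bound exceeds $1$ and holds trivially.
\end{IEEEproof}

The constant $c$ has not been optimized and serves only to establish the order $K^{-2}$. At moderate $K$, Proposition \ref{prop_block} gives the better numerical bound.

\section{Lists of Size One and Two} \label{sec_small}
Corollary \ref{cor_list} gives a positive rate independent of $K$ once $L \ge 8$. We now prove Theorem \ref{thm_two}, which says that the least such list size is two. The reason is that the channel can shrink each run to half its length, and no further. This leaves room to fit two inputs into one output, but not always three.

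\begin{prop}[Unique decoding] \label{prop_one}
For $K \ge 3$ and $\ell = \lfloor (K-1)/2\rfloor$,
\[
C_0^{(1)}(K) \le \frac{\log_2(\ell + 1)}{2\ell}.
\]
\end{prop}
\begin{IEEEproof}
Use the frames and blocks of Section \ref{sec_ub} with $z_1 = \ell$, so that the state stays in $[0, 2\ell]$. Pad the inputs with zeros to complete the last frame. The padding cannot affect the first $n$ outputs.

A block of weight $w$ is described by the sizes of its $w + 1$ possibly empty gaps of zeros, which add up to $\ell - w$. Given two blocks of weight $w$, take the larger size in each gap. The resulting word has length at most $w + 2(\ell - w) \le 2\ell$. Extend it by zeros to length $2\ell$. It can then be obtained from either block by inserting $\ell$ zeros.

Two inputs with the same sequence of block weights therefore have a common output. Hence a zero-error code has at most $(\ell + 1)^{\lceil n/(2\ell)\rceil}$ words.
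\end{IEEEproof}

\begin{prop}[Lists of two] \label{prop_two}
$C_0^{(2)}(K) \ge \frac{1}{600}$ for all $K \ge 2$.
\end{prop}
\begin{IEEEproof}
Let $w$ be a large multiple of $60$. To a set $\Omega \subset \{1, \ldots, w\}$ of size $w/6$ we associate the word $x(a)$ with $a_j = 25$ for $j \in \Omega$ and $a_j = 1$ otherwise. Then $m = 5w$ and $n = 10w + 2K$.

Suppose that three such words have a common output, and let $k$ be the size of the union of their sets. By Proposition \ref{prop_runs},
\[
w + 24k \le \sum_j d_j \le 10w + K,
\]
so $k \le \frac38 w + \frac{K}{24}$. Call a triple of sets \emph{bad} if its union is this small.

Each point of the union belongs to a non-empty subfamily of the three sets, and there are $w/2$ memberships in all. Thus, for any $t > 0$, the number of ordered triples with a union of size $k$ is at most
\[
\binom{w}{k}\left((1 + t)^3 - 1\right)^k t^{-w/2}.
\]
Take $t = 0.4$, for which this bound increases with $k \le w/2$. Three independent uniform sets are then bad with probability at most $2^{-w(\kappa - o(1))}$, where
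\begin{align*}
\kappa &= 3h_2(\tfrac16) - h_2(\tfrac38) - \tfrac38\log_2 1.744 - \tfrac12\log_2 2.5 \\
&> 1.9500 - 0.9545 - 0.3010 - 0.6610 > \tfrac{1}{30}.
\end{align*}

Among $2^{w/60}$ independent uniform sets, the expected number of bad triples is therefore $o(2^{w/60})$. Choose a realization with at most this many, and remove one member of each bad triple. What remains is a zero-error list-$2$ code whose rate tends to $\frac{1}{600}$.
\end{IEEEproof}

\section{Conclusions} \label{sec_conc}
We determined how much information the write channel can be guaranteed to store when its drift range is large. With large constant lists, with feedback, or with vanishing error probability against causal data-dependent states, the capacity is $\frac12\log_2\frac{32}{27} + \Theta(K^{-2})$. For zero-error coding without feedback, two is the least list size that keeps the rate bounded away from zero.

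Three questions are left open. The first is the coefficient of $K^{-2}$, if it exists, and whether feedback changes it. The second is the limiting behavior of $C_0^{(2)}(K)$, whose limit points we have only placed between $\frac{1}{600}$ and $R^*$. The third concerns state processes independent of the data. Corollary \ref{cor_markov} shows that they cannot push the capacity below $R^*$, but both of our extremal rules look at the data, and we do not know the infimum of the capacity over processes that do not.

\end{document}
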